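\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\def\E{{\mathbb E}}\def\R{{\mathbb R}}\def\bbP{{\mathbb P}}
\def\rd{{\rm d}}\def\eps{\varepsilon}
\def\la{\langle}\def\ra{\rangle}
\def\done{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Weights that preserve the sharp Fisher information inequality for R\'enyi entropy on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yasaei Sekeh's $(\alpha,p)$-th Fisher information inequality for the weighted R\'enyi entropy contains a remainder that depends on the density. We ask when the same functionals satisfy an inequality with no remainder and with the generalized Gaussian constant. The weight $\varphi$ is positive and continuous on an interval, and densities vanish at its ends. For $p>1$ and $1\le\alpha\le2$, we prove that this happens if and only if $\varphi^{(2p+1)/(2p-2)}$ is convex. The constant is then optimal, and for every $\alpha>2$ the criterion ceases to be sufficient. For $\alpha\le2$, sufficiency extends to all $p>1/(1+\alpha)$. We also give an explicit lower bound for the best constant for arbitrary continuous positive weights, and a Cram\'er--Rao inequality.
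\end{abstract}

\section{The weighted R\'enyi entropy and Fisher information}

In 1959 Stam \cite{S} proved that Gaussian laws minimize the product of entropy power and Fisher information. Lutwak, Yang and Zhang \cite{LYZ} found the corresponding statement for R\'enyi's entropy \cite{R} and the $(\alpha,p)$-th Fisher information. The minimizers are the generalized Gaussian densities $G$, which also occur in sharp Gagliardo--Nirenberg inequalities, cf. \cite{DD}. We write $k_\alpha$ for the minimal value.

Yasaei Sekeh \cite{YS} extended these results to a weight function (WF) $\varphi$. For a probability density function (PDF) $f$, $p\ne1$ and $1/\alpha+1/\beta=1$, the functionals involved are
\[
N^{\rm w}_{\varphi,p}(f)=\Big(\int\varphi f^p\,\rd x\Big)^{\frac1{1-p}},\qquad
J^{{\rm w},\rho_2}_{\alpha,p}(f)=\int\rho_2\,|f^{p-2}f'|^\beta f\,\rd x,\qquad
\rho_2=\varphi^{\frac{p\beta}{p-1}}.
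\]
The Fisher information inequality (FII) of \cite[Theorem 3.2]{YS} has the form
\begin{equation}\label{old}
N^{\rm w}_{\varphi,p}(G)\,N^{\rm w}_{\varphi,p}(f)^{-p}\le c(\varphi,\alpha,p)\,J^{{\rm w},\rho_2}_{\alpha,p}(f)^{1/\beta}-\eta_{\varphi,p}(s).
\end{equation}
The last term is an integral involving $f$, $\varphi'$ and the monotone map $s$ that carries $f$ to $G$. Its sign and size are not controlled, so (\ref{old}) alone does not bound the entropy in terms of the Fisher information.

Our main result, Theorem \ref{main}, settles when there is a bound with no such term and with the unweighted constant. For $p>1$, $1\le\alpha\le2$ and a positive continuous WF on an interval,
\begin{equation}\label{new}
N^{\rm w}_{\varphi,p}(f)^p\,J^{{\rm w},\rho_2}_{\alpha,p}(f)^{1/\beta}\ge k_\alpha\ \text{ for all admissible }f
\quad\Longleftrightarrow\quad \varphi^{\frac{2p+1}{2p-2}}\text{ is convex}.
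\end{equation}
Neither the constant nor the range of $\alpha$ can be improved.

Closely related later results concern homogeneous weights. Balogh, Don and Krist\'aly \cite{BDK} treat three homogeneous weights under a joint concavity condition. Their constant is sharp when the weights coincide; see also Pagliarin and Simonov \cite{PS}. For powers of $|x|$, the symmetry range of the Caffarelli--Kohn--Nirenberg inequality was found in \cite{DEL,FLZ}. On the line, Iagar, Puertas-Centeno and Toranzo \cite{IPT} obtain sharp inequalities relative to a general reference density. Their Fisher measure differentiates the ratio of the two densities, so a change of variable removes the reference density. In (\ref{new}) it is $f$ itself that is differentiated, and the three weights $1,\varphi,\rho_2$ need be neither proportional nor homogeneous.

Throughout, $I$ is an open interval, $\alpha\in[1,\infty]$, $p>1/(1+\alpha)$, and $w:I\to(0,\infty)$ is continuous. The WF is $\varphi=w^{p-1}$. Put $\ell(t)=(t^{p-1}-1)/(p-1)$, with $\ell=\log$ if $p=1$ and $0\cdot\ell(0)=0$. Then
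\begin{equation}\label{ell}
\ell(st)=s^{p-1}\ell(t)+\ell(s),\qquad t^p=t+(p-1)t\ell(t).
\end{equation}

\begin{defn}\rm
A PDF $f$ on $I$ is {\bf admissible} if it is continuous, tends to $0$ at both ends of $I$, is locally absolutely continuous on $\{f>0\}$, and satisfies $\int f|\ell(wf)|\,\rd x<\infty$. The symbols $\E$, $\bbP$ and $\|\cdot\|_\beta$ refer to the measure $f\,\rd x$. Define $N(f)>0$ by $\E\,\ell(N(f)wf)=0$, and set
\[
S_f=w^pf^{p-2}|f'|,\qquad Q_\alpha(f)=N(f)^p\,\|S_f\|_\beta,\qquad K_\alpha=\inf_{f\ \rm admissible}Q_\alpha(f)\in[0,\infty].
\]
\end{defn}

For $p\ne1$ one has $N(f)=N^{\rm w}_{\varphi,p}(f)$ and $\|S_f\|_\beta=J^{{\rm w},\rho_2}_{\alpha,p}(f)^{1/\beta}$. The latter identity fixes our convention at $\alpha=1,\infty$. Our case $p=1$ is the limit at fixed $w$, and differs from the case $p=1$ of \cite{YS}.

\begin{rem}\label{remy}\rm
Let $y$ be a primitive of $1/w$. Then $v=wf$ is a PDF in the variable $y$, and $N(f)$ is its unweighted R\'enyi entropy power. The weight remains in the score:
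\begin{equation}\label{score}
S_f=\big|v^{p-2}v_y-v^{p-1}w_y/w\big|\qquad\text{if $w$ is differentiable}.
\end{equation}
\end{rem}

We shall often multiply $f$ by a function of $f$. Let $\zeta:(0,\infty)\to[0,\infty)$ be bounded, continuous, and piecewise $C^1$ where it is positive. Write $\zeta$ also for $\zeta(f)$, suppose $M=\E\zeta>0$, and put
\[
\tau=\zeta^{p-2}(\zeta+f\zeta'),\qquad H=\ell(N(f)wf).
\]
The PDF $\zeta f/M$ is admissible and has score $M^{1-p}|\tau|S_f$. By (\ref{ell}), its entropy power is $MN(f)/Y$, with $Y$ as below. Hence, if $\beta<\infty$ and $Q_\alpha(f)<\infty$,
\begin{equation}\label{mult}
\frac{Q_\alpha(\zeta f/M)}{Q_\alpha(f)}=\frac{MX^{1/\beta}}{Y^{p}},\qquad
X=\frac{\E[\zeta|\tau|^\beta S_f^\beta]}{M\,\E S_f^\beta},\qquad
\ell(Y)=\frac{\E[\zeta^pH+\zeta\ell(\zeta)]}M .
\end{equation}
Corners of $\zeta$ are harmless, since $f'=0$ almost everywhere on each level set of $f$.

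\section{Comparison with generalized $p$-Gaussian densities}

Set $B(r)=1+(1-p)r$ and $\gamma(r)=B(r)_+^{1/(p-1)}$. For $p=1$ take $\gamma(r)=e^{-r}$, and for $p<1$ take $\gamma=+\infty$ where $B\le0$. Where $B>0$ we have
\[
\ell(\gamma(r))=-r,\qquad \gamma^{p-1}=B,\qquad (\gamma^p)'=-p\gamma .
\]
For $\alpha<\infty$ the generalized Gaussian PDF is $G(s)=a\gamma(|s|^\alpha)$, where $a=a_{\alpha,p}$ normalizes the mass. Let $\la\cdot\ra$ denote the mean under $G(s)\,\rd s$, and let $R=|s|^\alpha$. Integration by parts gives $\la B(R)\ra=\alpha p\la R\ra$, whence
\begin{equation}\label{mA}
m:=\la R\ra=\frac1{\alpha p+p-1},\qquad A:=B(m)=\alpha pm .
\end{equation}
For $w\equiv1$ we get $N(G)=1/(a\gamma(m))$ and $S_G=\alpha a^{p-1}|s|^{\alpha-1}$. Thus
\begin{equation}\label{k}
k_\alpha=\frac{\alpha\,m^{1/\beta}}{a\,\gamma(m)^p},\qquad k_\infty:=\lim_{\alpha\to\infty}k_\alpha=\frac2p .
\end{equation}
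Put $q=1/\alpha$ and $Z(q)=\int_0^\infty r^{q-1}\gamma(r)\,\rd r$. Then $1/a=2qZ(q)$ and $\la R^t\ra=Z(q+t)/Z(q)$, so $k_\alpha=2Z(q+1)m^{-q}\gamma(m)^{-p}$. In the logarithmic derivative, $\rd m/\rd q$ has coefficient $-q/m+p/A=0$. Therefore
\begin{equation}\label{dk}
\frac{\rd}{\rd q}\log k_\alpha=\frac{Z'(q+1)}{Z(q+1)}-\log m=\Big\la\frac Rm\log\frac Rm\Big\ra .
\end{equation}

The next lemma compares the score of an almost optimal PDF with the score of $G$, whatever the weight. Its proof is in the Appendix.

\begin{lem}\label{key}
Let $1<\alpha<\infty$ and $0<K_\alpha<\infty$. Let $f_j$ be admissible with $Q_\alpha(f_j)\to K_\alpha$, and put $r_j=mS_{f_j}^\beta/\E S_{f_j}^\beta$, expectations being taken under $f_j$. Then
\begin{equation}\label{frac}
\limsup_j\E\, r_j^{\,b}\le\la R^{\,b}\ra\qquad(0<b<1).
\end{equation}
If $p\ge1$, then also
\begin{equation}\label{res}
\liminf_j\E\frac1{1+cr_j}\ge\Big\la\frac1{1+cR}\Big\ra\qquad(c>0).
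\end{equation}
\end{lem}

It is classical that Sobolev inequalities pass to larger gradient exponents with some loss in the constant \cite{BCLS}. Sharp constants pass from the exponent $1$ by rearrangement \cite{T}. We need a lossless passage that starts at $\beta=2$ and allows different weights in the mass and the entropy.

\begin{thm}\label{mono}
For fixed $p$ and $w$, the ratio $\theta_\alpha=K_\alpha/k_\alpha$ is nonincreasing on $\{\alpha\in[1,\infty]:p>1/(1+\alpha)\}$.
\end{thm}

\noindent{\bf Proof:} Let $1<\alpha<\alpha'<\infty$, $q'=1/\alpha'$ and $b=\beta'/\beta=(1-q)/(1-q')$. Since $K_{\alpha'}\le K_\alpha$, we may assume $0<K_\alpha<\infty$. We have $Q_{\alpha'}(f_j)=Q_\alpha(f_j)\,(\E(r_j/m)^b)^{1-q'}$. So (\ref{frac}) gives $\theta_{\alpha'}\le\theta_\alpha e^{D(q,q')}$, where
\[
D(q,q')=(1-q')\log\la(R/m)^b\ra+\log k_\alpha-\log k_{\alpha'}
\]
and $R,m$ belong to $\alpha$. The function $D$ is smooth up to and across the diagonal, and $D(q,q)=0$. By (\ref{dk}), $\partial_{q'}D(q,q)=0$ as well. Thus $\theta_{\alpha'}\le\theta_\alpha e^{C(q-q')^2}$, with $C$ uniform on compact parameter ranges. Split $[q',q]$ into $n$ equal parts, apply this bound to each, and let $n\to\infty$. This gives $\theta_{\alpha'}\le\theta_\alpha$. The endpoints follow from $K_\infty\le K_\alpha\le K_1$ and the continuity of $k_\alpha$. \done

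\section{Main inequalities}

We begin with a bound for every weight. For $x_1<x_2$ in $I$, define the mean $\mathsf M(x_1,x_2)$ and the number $\Theta(w)\in[0,1]$ by
\[
\ell\big(\mathsf M(x_1,x_2)\big)=\frac1{x_2-x_1}\int_{x_1}^{x_2}\ell(w)\,\rd x,\qquad
\Theta(w)=\inf_{x_1<x_2}\frac{w(x_1)^p+w(x_2)^p}{2\,\mathsf M(x_1,x_2)^p}.
\]

\begin{thm}\label{all}
{\rm(The FII for an arbitrary weight.)} Let $\alpha\in[1,\infty]$, $p>1/(1+\alpha)$, and let $w$ be positive and continuous. Every admissible $f$ satisfies
\[
N(f)^p\,\|S_f\|_\beta\ge\Theta(w)\,k_\alpha .
\]
For $\alpha=\infty$ the constant is optimal for every $w$.
\end{thm}

\noindent{\bf Proof:} By Theorem \ref{mono} it suffices to show $K_\infty=2\Theta/p$. Along trapezoidal PDFs tending to the uniform law on $[x_1,x_2]$,
\[
N(f)\to\frac{x_2-x_1}{\mathsf M(x_1,x_2)},\qquad \|S_f\|_1\to\frac{w(x_1)^p+w(x_2)^p}{p\,(x_2-x_1)^p}.
\]
Hence $K_\infty\le2\Theta/p$.

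For the converse we use the level set method, cf. \cite{M}. Assume $\Theta>0$ and $\|S_f\|_1<\infty$, and write $N=N(f)$. For $0<t<\max f$ put
\[
E_t=\{f>t\},\qquad F(t)=\int_0^t|E_\lambda|\,\rd\lambda,\qquad W_t^p=\frac1{2\Theta}\sum_{f(x)=t}w(x)^p .
\]
Then $F$ increases from $0$ to $1$ and $F(t)\ge tF'(t)$. The coarea formula gives $\|S_f\|_1=2\Theta\int t^{p-1}W_t^p\,\rd t$. On each component of $E_t$ the mean $\mathsf M$ is at most $W_t$. Since $\frac{\rd}{\rd t}[t\ell(ct)]=p\ell(ct)+1$, Fubini's theorem yields
\[
0=\E\,\ell(Nwf)=\int\!\!\int_{E_t}\big(p\ell(Nwt)+1\big)\,\rd x\,\rd t\le1+\int p\,\ell(NtW_t)\,\rd F(t).
\]
The function $\lambda\mapsto p\ell(\lambda)-\lambda^p/F$ is largest at $\lambda=F$, and $\int_0^1(p\ell(F)-F^{p-1})\,\rd F=-1-1/p$. Consequently
\[
\frac1p\le\int(NtW_t)^p\,\frac{\rd F}F\le\int(NtW_t)^p\,\frac{\rd t}t=\frac{Q_\infty(f)}{2\Theta}.
\]
\done

\begin{cor}\label{cor}
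For fixed $p$, the inequality $Q_\alpha\ge k_\alpha$ holds for all $\alpha\in[1,\infty]$ with $p>1/(1+\alpha)$ if and only if $\Theta(w)=1$. This is the case if $w^p$ is convex. It is also the case if $1/4<p\le1/2$ and $w^{p+1/2}$ is convex.
\end{cor}

\noindent{\bf Proof:} The equivalence follows from Theorem \ref{all}. The number $\mathsf M^p$ is at most the average of $w^p$ over $[x_1,x_2]$. If $w^p$ is convex, this average is at most $(w(x_1)^p+w(x_2)^p)/2$.

The last assertion is a case of the comparison of extended means \cite{LS}; here is the argument. Replacing $w^{p+1/2}$ by its chord can only increase $\mathsf M$. Equal end values then give equality, so by homogeneity let the end values of $w$ be $e^{\pm t}$, $t>0$. Put $g(\lambda)=\log(\sinh(\lambda t)/\lambda)$. Direct integration shows that $\log\mathsf M$ is the average of $g'$ over $[2p-\frac12,p+\frac12]$. Likewise $p^{-1}\log\cosh(pt)$ is the average of $g'$ over $[p,2p]$. These intervals are concentric and the first contains the second. Finally, $g'$ is concave on $(0,\infty)$ because $(\sinh x/x)^3\ge\cosh x$. Hence $\mathsf M^p\le\cosh(pt)$. \done

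We come to the main result, which is proved in the Appendix. Note that $w^{p+1/2}=\varphi^{(2p+1)/(2p-2)}$ for $p\neq1$.

\begin{thm}\label{main}
{\rm(The sharp weighted FII, cf. \cite{YS}, Theorem 3.2.)} Let $w$ be positive and continuous on $I$, and consider the statement
\begin{equation}\label{FII}
N(f)^p\,\|S_f\|_\beta\ge k_\alpha\qquad\text{for every admissible }f.
\end{equation}
\begin{itemize}
\item[\rm(a)] If $1\le\alpha\le2$, $p>1/(1+\alpha)$ and $w^{p+1/2}$ is convex, then {\rm(\ref{FII})} holds.
\item[\rm(b)] If $1\le\alpha<\infty$ and $p>1/\alpha$, then for no $w$ does {\rm(\ref{FII})} hold with a larger constant.
\item[\rm(c)] If $1\le\alpha<\infty$, $p\ge1/2$ and $p>\max\{1/\alpha,\,3/(3+\alpha)\}$, then {\rm(\ref{FII})} implies that $w^{p+1/2}$ is convex.
\item[\rm(d)] If $p>1$ and $\alpha>2$, then {\rm(\ref{FII})} fails for $I=(0,\infty)$ and $w^{p+1/2}=x$.
\end{itemize}
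In particular, the equivalence {\rm(\ref{new})} holds for all $p>1$ and $1\le\alpha\le2$.
\end{thm}

\begin{exam}\rm
Let $p>1$ and $1\le\alpha\le2$. For $\varphi=x^c$ on $(0,\infty)$, (\ref{FII}) holds exactly when $c\le0$ or $c\ge2(p-1)/(2p+1)$. For $\varphi=(1+x^2)^c$ on $\R$, it holds exactly when $c=0$ or $c\ge(p-1)/(2p+1)$. For $\varphi=e^{cx}$, Corollary \ref{cor} gives it for every $\alpha\in[1,\infty]$.
\end{exam}

\begin{rem}\rm
For $p>1$ and $2<\alpha<\infty$ we have a necessary condition, from (c), and a sufficient one, $\Theta(w)=1$. We do not obtain a characterization in that range.
\end{rem}

Combining the FII with the moment-entropy inequality gives the last result.

\begin{thm}
{\rm(The weighted Cram\'er--Rao inequality, cf. \cite{YS}, Theorem 3.3.)} Let $1\le\alpha<\infty$, $p>1/(1+\alpha)$, and let $y$ be any primitive of $1/w$. Every admissible $f$ satisfies
\[
\Big(\int_I|y(x)|^\alpha f(x)\,\rd x\Big)^{p/\alpha}\|S_f\|_\beta\ge\Theta(w)\,\alpha\,a^{p-1}m^{1/\beta+p/\alpha}.
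\]
If $\alpha\le2$ and $w^{p+1/2}$ is convex, then $\Theta(w)$ may be replaced by $1$.
\end{thm}

\noindent{\bf Proof:} We may assume that the integral is finite. By \cite[Theorem 2]{LYZ}, the ratio of the R\'enyi entropy power to the $\alpha$-th deviation is largest for $G$. Applied to the PDF $v$ of Remark \ref{remy}, this reads $(\E|y|^\alpha)^{1/\alpha}\ge m^{1/\alpha}a\gamma(m)N(f)$. Now use (\ref{k}) and Theorem \ref{all} or Theorem \ref{main}(a). \done

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}

\noindent{\bf Proof of Lemma \ref{key}:} We compare $f_j$ with functions of $f_j$ that imitate the dilates of $G$. Testing with a whole family of model extremals is familiar from \cite{L}, where they are built from the distance function.

Write $f=f_j$ and $r=r_j$, so that $\E r=m$. Choose $\delta=\delta_j>0$ with $\delta_j\to0$ and $Q_\alpha(f)\le e^\delta K_\alpha$. Implied constants do not depend on $j$. By (\ref{mult}), every multiplier satisfies
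\begin{equation}\label{star}
MX^{1/\beta}Y^{-p}\ge e^{-\delta},\qquad X=\E[\zeta|\tau|^\beta r]/(mM).
\end{equation}

\noindent{\bf Step 1: first variation.} Let $\eta(f)$ be continuous and piecewise $C^1$, with $\eta$ and $f\eta'$ bounded uniformly in $j$. For $\zeta=1+\eps\eta$, the logarithm of $MX^{1/\beta}Y^{-p}$ equals $\eps D+O(\eps^2(1+|D|))$, where
\[
D=\frac1m\E\big[\big((p-\tfrac1\alpha)\eta+f\eta'\big)r\big]-(p-\tfrac1\alpha)\E\eta-p^2\,\E[\eta H].
\]
For $p\ne1$ the error is uniform because $\E|H|\le2/|p-1|$. For $p=1$ it is uniform because $\log Y=(\eps\E[\eta H]+\E[\zeta\log\zeta])/M$ and $|\E[\eta H]|\le|D|+O(1)$. Taking $\eps=\pm\sqrt\delta$ in (\ref{star}) gives
\begin{equation}\label{EL}
D=O(\sqrt\delta).
\end{equation}

\noindent{\bf Step 2: a family of competitors.} Fix $u=1+t>0$, with $t>0$ if $p\ge1$ and $t\ne0$ if $p<1$. For a constant $L>u^{-1/\alpha}$, chosen in Step 3, put
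\[
\zeta=\min\{L,\zeta_0\},\qquad \zeta_0=\gamma(\lambda-u\ell(f))/f .
\]
As $\lambda$ runs through $\R$, $\E\zeta$ decreases continuously from $L$ to $0$. Choose $\lambda$ so that $M=u^{-1/\alpha}$. On the set $\mathcal C=\{\zeta_0\ge L\}$ we have $\tau=L^{p-1}$. Elsewhere $\tau=u$, by convention also where $\zeta=0$.

Since $M^\beta=u^{1-\beta}$, (\ref{star}) says that $Y^{p\beta}\le e^{\beta\delta}u^{1-\beta}X$. Also $\ell(Y)\le(Y^{p\beta}-1)/(p\beta)$, because $p-1<p\beta$. As $X$ is bounded,
\begin{equation}\label{lin}
p\,\E[\zeta^pH+\zeta\ell(\zeta)]\le\frac{u^{1-\beta}}{\beta m}\E[\zeta\tau^\beta r]-\frac M\beta+O(\delta).
\end{equation}
The function $\eta=\zeta^p/p$ satisfies $p\eta+f\eta'=\zeta\tau$, so Step 1 applies to it. By (\ref{EL}),
\[
p\,\E[\zeta^pH]=\frac1m\E\Big[\Big(\zeta\tau-\frac{\zeta^p}{\alpha p}\Big)r\Big]-\Big(1-\frac1{\alpha p}\Big)\E\zeta^p+O(\sqrt\delta).
\]
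This eliminates $H$ from (\ref{lin}). Multiplying by $A=\alpha pm$ and using (\ref{ell}) and (\ref{mA}), we find
\begin{equation}\label{Lam}
\E\Lambda\ge Au^{-1/\alpha}-O(\sqrt\delta),\qquad
\Lambda=\alpha p\Big(\frac{u^{1-\beta}\tau^\beta}\beta-\tau\Big)\zeta r+\zeta^pr+\zeta-\zeta\ell(\zeta).
\end{equation}

\noindent{\bf Step 3: eliminating $\zeta$.} With $B=B(r)$, define $\psi_t(r)=B\,\gamma(tr/B)^p$ if $B>0$, and $\psi_t(r)=0$ otherwise. Outside $\mathcal C$,
\[
\Lambda=B\,(\zeta-\zeta\ell(\zeta))-ptr\zeta .
\]
If $B>0$, then $\Lambda\le\psi_t(r)$, since $\sup_{\zeta\ge0}(\zeta-\zeta\ell(\zeta)-pc\zeta)=\gamma(c)^p$. It remains to treat $\mathcal C$ and, for $p>1$, the set $\{B\le0\}$. Note that for $p\ne1$ we have $\zeta_0^{p-1}=(u+\lambda'f^{1-p})_+$ with a constant $\lambda'$.

\smallskip
\noindent{\bf Case 1:} $(p-1)t>0$. Take $L=u^{1/(p-1)}$, which exceeds $u^{-1/\alpha}$. The sign of $\zeta_0-L$ does not depend on $f$, and $M<L$, so $\mathcal C$ is empty. If $B\le0$, then $p>1$, $|B|\le(p-1)r$ and $\ell(\zeta)\le t/(p-1)$. Hence $\Lambda\le\zeta(tr-ptr)\le0$.

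\smallskip
\noindent{\bf Case 2:} $p\le1$, $t>0$. Take $L\ge2$. On $\mathcal C$ we have $\tau\le u$, and so
\[
\Lambda\le(1-p)L^pr+L-L\ell(L).
\]
For $p=1$ choose $L=e$, which makes the right side zero.

For $p<1$ the set $\mathcal C$ is empty or of the form $\{f\ge h\}$, and $\bbP(\mathcal C)\le1/2$. Apply (\ref{star}) to the multiplier $\min\{1,h/f\}$. Its parameters satisfy
\[
1-\bbP(\mathcal C)\le M_1\le1,\qquad X_1=\frac{1-\E[r{\bf 1}_{\mathcal C}]/m}{M_1},\qquad Y_1^{p-1}\le\frac1{M_1}.
\]
Thus $1-\E[r{\bf 1}_{\mathcal C}]/m\ge e^{-\beta\delta}(1-\bbP(\mathcal C))^{\beta p/(1-p)}$. It follows that $\E[r{\bf 1}_{\mathcal C}]\le C_0(\bbP(\mathcal C)+\delta)$, with $C_0$ depending only on $\alpha,p$. Since $L-L\ell(L)=(L^p-pL)/(1-p)$, we can fix $L$ so large that $(1-p)C_0L^p+L-L\ell(L)\le0$. Then $\E[\Lambda{\bf 1}_{\mathcal C}]\le O(\delta)$.

\smallskip
In both cases (\ref{Lam}) gives
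\begin{equation}\label{psi}
\liminf_j\E\psi_t(r_j)\ge Au^{-1/\alpha}=a\int_\R\gamma(u|s|^\alpha)^p\,\rd s=\la\psi_t(R)\ra .
\end{equation}

\noindent{\bf Step 4: superposition.} Call a continuous function $F$ on $[0,\infty)$ \emph{good} if $\liminf_j\E F(r_j)\ge\la F(R)\ra$. Adding an affine function preserves this property, because $\E r_j=\la R\ra$. By Fatou's lemma, positive mixtures of nonnegative good functions are good. Subtracting tangents at $m$, we conclude that $F$ is good whenever $F''$ is a positive mixture of second derivatives of smooth convex good functions.

Let $p\ge1$ and $c>0$. On $x\ge0$, the function $1/(1+(c+p-1)x)$ is a positive mixture of decaying exponentials. It is therefore a positive mixture of the functions $\gamma(tx)^p$, $t>0$. For $p>1$ this uses
\[
\Gamma(\nu+1)\,e^{-x}=\int_0^\infty(1-x/\lambda)_+^\nu\,\lambda^\nu e^{-\lambda}\,\rd\lambda,\qquad\nu=\frac p{p-1}.
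\]
Taking $x=r/B$ and using (\ref{psi}), we see that $B_+^2/(1+cr)$ is good. So is $B^2/(1+cr)$, since $B(R)>0$ almost surely. The latter function equals $c^{-2}(c+p-1)^2/(1+cr)$ plus an affine function. This proves (\ref{res}). Integrating the second derivative of $1/(1+cr)$ against $c^{-1-b}\rd c$ gives a positive multiple of $r^{b-2}$. Hence $-r^b$ is good, which is (\ref{frac}).

Let $p<1$. Put $\nu=p/(1-p)$, $\rho=(1-p)r$ and $x=\rho/(1+\rho)$. For $t>-1$, $t\neq0$, the function $\psi_t''$ is a positive multiple of $(1+\rho)^{-3}(1+tx)^{-\nu-2}$. Euler's integral
\[
(1+tx)^{-2}=\nu(\nu+1)\int_0^1\lambda(1-\lambda)^{\nu-1}(1+\lambda tx)^{-\nu-2}\,\rd\lambda
\]
shows that $(1+\rho)^{-3}(1+tx)^{-2}=(1+\rho)^{-1}(1+u\rho)^{-2}$ is the second derivative of a good function, for all $u>0$, $u\ne1$. Integration against $u^{c-1}\rd u$, with $0<c<2$, gives the same for $(1+\rho)^{-1}\rho^{-c}$. The sum of the cases $c=2-b$ and $c=1-b$ is $\rho^{b-2}$. Again $-r^b$ is good. \done

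\medskip
\noindent{\bf Proof of Theorem \ref{main}:}

\smallskip
\noindent{\bf Part (a).} Here $p>1/3$, so Corollary \ref{cor} covers $p\le1/2$. Let $\kappa=p-\frac12>0$. By Theorem \ref{mono} we need only treat $\alpha=2$, where the classical ground state substitution applies. Assume $Q_2(f)<\infty$. By (\ref{mult}) and dominated convergence, $Q_2$ of the normalization of $(f^\kappa-h)_+^{1/\kappa}$ tends to $Q_2(f)$ as $h\downarrow0$. We may thus assume that $g=f^\kappa$ is a compactly supported $H^1$ function.

Use $y$ and $v$ from Remark \ref{remy}, and put $U=w^\kappa$, so that $v^\kappa=Ug$. By hypothesis $U$ is locally Lipschitz and $U_y=\frac\kappa{\kappa+1}(w^{p+1/2})_x$ is nondecreasing. Hence
\begin{equation}\label{gs}
\kappa^2\|S_f\|_2^2=\int U^2g_y^2\,\rd y=\int\big((v^\kappa)_y\big)^2\rd y-\int U_y\,(Ug^2)_y\,\rd y\ge\int\big((v^\kappa)_y\big)^2\rd y .
\end{equation}
The last integral is $\kappa^2\int|v^{p-2}v_y|^2v\,\rd y$. The unweighted inequality of \cite{LYZ} for $v$, which is also Theorem \ref{all} with $w\equiv1$, gives $Q_2(f)\ge k_2$.

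\smallskip
\noindent{\bf Part (b).} Let $z$ be a primitive of $w^{-p}$, and regard $V=w^p$ as a function of $z$. Then $\rd x=V\rd z$ and $S_f=|f^{p-2}f_z|$. Let $z_0$ vary in a compact subinterval of $z(I)$. Outside a slightly larger compact subinterval, redefine $V$ so that it is continuous on $\R$ and lies between two positive constants.

Put $s=(z-z_0)/\eps$ and take $f$ proportional to $G(s)$. For $p>1$ this is admissible when $\eps$ is small. For $p\le1$ multiply it by $\chi(z-z_0)^{1/\mu}$, where $\mu=p-1/\alpha>0$ and $\chi$ is a fixed Lipschitz cutoff with small support, equal to $1$ near $0$. The Fisher integrand is $\mu^{-\beta}|(f^\mu)_z|^\beta V$, and $\eps G^\mu\le C|(G^\mu)'|$ where $\chi'\ne0$. So, in the variable $s$, the cutoff changes the mass, entropy and Fisher integrals by $O(\Delta_\eps)$, where
\[
\Delta_\eps=\int_{|s|\ge c/\eps}(G^p+|s|^\alpha G)\,\rd s
\]
for some $c>0$. For $p<1$ the integrand is of order $|s|^{-\alpha p/(1-p)}$. In all cases $\Delta_\eps\to0$, and $\Delta_\eps=o(\eps^2)$ if $p>3/(3+\alpha)$.

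Let $W(s)=V(z_0+\eps s)/\la V(z_0+\eps s)\ra$ and $B=B(R)$. Apart from the cutoff, $f\,\rd x=GW\rd s$. A direct calculation with (\ref{ell}) gives, uniformly in $z_0$,
\begin{equation}\label{test}
\begin{gathered}
Q_\alpha(f)=k_\alpha X^{1/\beta}Y^{-p}\,(1+O(\Delta_\eps)),\\
X=\la RW\ra/m,\qquad A\,\ell(Y)=\la BW\ell(W^{1/p})\ra-m(X-1).
\end{gathered}
\end{equation}
As $\eps\to0$, $W\to1$ boundedly, so $X,Y\to1$. Therefore $K_\alpha\le k_\alpha$.

\smallskip
\noindent{\bf Part (c).} Keep this notation. From (\ref{FII}) and (\ref{test}) we get, as in Step 2 above,
\[
\ell(Y)\le\frac{X-1}{p\beta}+o(\eps^2).
\]
This also holds for $\beta=\infty$. Put $\Psi(W)=pW\ell(W^{1/p})-W+1$. Then $\Psi(1)=\Psi'(1)=0$ and $\Psi''(W)=(2-\frac1p)W^{-1/p}\ge0$. Since $\la B(W-1)\ra=(A-1)(X-1)$, the last inequality becomes
\begin{equation}\label{nec}
0\le\la B\,\Psi(W)\ra\le\la(R/m-1)W\ra+o(\eps^2),
\end{equation}
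uniformly in $z_0$.

Let $\omega=\la Bs^2\ra$, which is finite because $p>3/(3+\alpha)$. We have $R/m-1=\alpha pR-B$, and integration by parts gives $\alpha p\la Rs^2\ra=3\omega$. So the kernel $(R/m-1)G$ is even, has integral zero, and has second moment $2\omega$. It follows that
\[
\eps^{-2}\la(R/m-1)V(z_0+\eps s)\ra\longrightarrow\omega V''
\]
as distributions in $z_0$. By (\ref{nec}), $V$ is convex. In particular it is locally Lipschitz and has a second order expansion at almost every $z_0$.

At such a point $(W-1)/\eps\to sV'/V$. Divide (\ref{nec}) by $\eps^2$, and use Fatou's lemma on the left and dominated convergence on the right. This gives
\[
VV''\ge\Big(1-\frac1{2p}\Big)(V')^2\qquad\text{almost everywhere}.
\]
The singular part of $V''$ is nonnegative, so this also holds between measures. Hence $V^{1/(2p)}=\sqrt w$ is convex in $z$. Finally $(w^{p+1/2})_x=(2p+1)(\sqrt w)_z$, so $w^{p+1/2}$ is convex in $x$.

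\smallskip
\noindent{\bf Part (d).} Take $y=\int_0^x\rd t/w(t)$, so that $U=\kappa y/(\kappa+1)$. Fix $y_0>1$ and put $\xi=y-y_0$. Let $v$ be the PDF proportional to $(1-\xi^2)_+^{1/(p-1)}$, and let $f=v/w$. Since $U_y$ is constant, (\ref{gs}) is an equality. Since $v$ is an affine image of $G$ for $\alpha=2$, we get $Q_2(f)=k_2$. By (a), $f$ minimizes $Q_2$.

By (\ref{score}), $S_f$ is proportional to $|T(\xi)|$, where
\[
T(\xi)=\xi+\frac1{\nu+1}\,\frac{1-\xi^2}{\xi+y_0},\qquad\nu=\frac p{p-1}.
\]
Equality in (\ref{gs}) says that $\E T(\xi)^2=\E\xi^2$. Take $m$, $R$ and $r=mS_f^2/\E S_f^2$ for $\alpha=2$.

Suppose that (\ref{FII}) holds for some exponent larger than $2$. By Theorem \ref{mono}, $Q_\alpha(f)/k_\alpha$ has a local minimum at $\alpha=2$. Differentiating in $1/\alpha$ and using (\ref{dk}) gives $\E[r\log r]=\la R\log R\ra$. On the other hand,
\[
\E[r\log r]-\la R\log R\ra=\int_0^\infty\Big(\E\frac\lambda{\lambda+r}-\Big\la\frac\lambda{\lambda+R}\Big\ra\Big)\rd\lambda .
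\]
The integrand is continuous, and it is nonnegative by (\ref{res}) with $f_j=f$. So it vanishes identically. The bounded variables $r$ and $R$ then have the same moments, and hence the same law. Consequently $|T(\xi)|$ and $|\xi|$ have the same law.

Now $T(\pm1)=\pm1$ and
\[
T'(\xi)=\frac\nu{\nu+1}+\frac{y_0^2-1}{(\nu+1)(\xi+y_0)^2}>0 .
\]
The density of $\xi$ is proportional to $(1-\xi^2)_+^{\nu-1}$, so
\[
1=\lim_{h\downarrow0}\frac{\bbP(|T(\xi)|>1-h)}{\bbP(|\xi|>1-h)}=\frac{T'(1)^{-\nu}+T'(-1)^{-\nu}}2 .
\]
As $y_0\downarrow1$, $T'(1)^{-\nu}$ tends to $(1+1/\nu)^\nu$, which exceeds $2$ because $\nu>1$. For $y_0$ close to $1$ this is a contradiction. \done

\end{document}
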